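# A short proof of the distribution-equivalence theorem for linear acyclic models

Claude

*Autonomous unpublished manuscript*

## Abstract

When some disturbances of a linear acyclic causal model are Gaussian and others are not, observational data may determine the graph only in part. Hoyer et al. (2008) found the exact graphical condition under which two such structures generate the same distributions. Their proof relies on the identifiability theory of Independent Component Analysis, a procedure for matching components to variables, and a decomposition into chain components. We give a proof that needs none of these. Necessity comes from a one-line identity, which writes the structural equation of any variable with a skewed disturbance in terms of second and third moments. Sufficiency comes from a single rotation of the Gaussian disturbances. The theorem is obtained in full, with no moment or smoothness assumptions on the disturbances.

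## 1 INTRODUCTION

Before trying to learn causal structure from observational data, one would like to know which structures the data can tell apart. For linear acyclic models with Gaussian disturbances, the graph is determined up to d-separation-equivalence (Spirtes et al. 1993). With non-Gaussian disturbances it is determined completely (Shimizu et al. 2006). Hoyer et al. (2008, Theorem 1) settled all the cases in between: two structures generate the same distributions exactly when they have the same *ngDAG pattern*.

The usual route to such results first recovers the non-Gaussian disturbances as an unordered collection, and then works out which variable each belongs to. Here we show that both steps can be skipped. Because the model is acyclic, a suitable third moment involving the $i$th variable sees only the $i$th disturbance, and it gives the coefficients of the $i$th equation directly.

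Section 2 fixes the models and lists the background facts we use, and Section 3 reviews earlier arguments. Section 4 states the theorem, and Section 5 presents the identity behind the new proof. Sections 6 and 7 contain open questions and a summary. All proofs are collected in the Appendix.

## 2 LINEAR MODELS

We work in the setting of Hoyer et al. (2008). A *model* on a directed acyclic graph (DAG) $G$ with nodes $1,\dots,n$ has the following properties:

1. Each variable is generated from its parents by
$$x_i=\sum_{j\in \mathrm{pa}(i)} b_{ij}x_j+e_i+c_i, \qquad (1)$$
where the $c_i$ are constants and $b_{ij}\neq0$ for every edge $j\to i$.

2. The disturbances $e_i$ are mutually independent. Each has a density, which is otherwise arbitrary.

3. The distribution of $\mathbf x$ is *faithful* to $G$: every conditional independence among the variables corresponds to a d-separation in $G$.

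Let $\mathbf B$ hold the $b_{ij}$, with zeros elsewhere, and put $\mathbf W=\mathbf I-\mathbf B$ and $\mathbf A=\mathbf W^{-1}$, so that $\mathbf x=\mathbf A(\mathbf e+\mathbf c)$. In a *causal order*, where parents precede children, both $\mathbf A$ and $\mathbf W$ are lower triangular with unit diagonal. Hence
$$A_{ik}W_{ki}=\begin{cases}1,&k=i,\\0,&k\ne i.\end{cases} \qquad (2)$$

We use three textbook facts about d-separation. None of them concerns non-Gaussianity.

- **(F1)** In any system (1) with independent disturbances, d-separation implies conditional independence. In any causal order, the parents of a node d-separate it from its other predecessors (Pearl 2000, Section 1.2).
- **(F2)** Every DAG has a faithful model with Gaussian disturbances (Spirtes et al. 1993, Chapter 3).
- **(F3)** Two DAGs have the same d-separations if and only if they have the same skeleton and the same unshielded colliders (Verma and Pearl 1990).

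DAGs related as in (F3) are *d-separation-equivalent*. The *d-separation-equivalence pattern* of $G$ is its skeleton, with an edge directed when all equivalent DAGs agree on its direction.

As a running example we borrow that of Hoyer et al.:
$$x_1=e_1,\qquad x_2=3x_1+e_2,\qquad x_3=-2x_2+e_3. \qquad (3)$$
Only $e_3$ is non-Gaussian. We give all three disturbances mean zero and variance one.

## 3 EXISTING PROOFS

For necessity, Hoyer et al. (2008) quote a theorem of Independent Component Analysis (ICA): the columns of $\mathbf A$ belonging to non-Gaussian disturbances are identifiable up to permutation and scale. They then exclude wrong pairings of columns with variables by an argument about supports and linear spans. For sufficiency, they show that their pattern is a chain graph, using auxiliary nodes and a theorem of Andersson et al. (1997). They then apply the Gaussian equivalence theorem in each chain component and adjust the weights from its parents.

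Chaudhuri et al. (2025, Theorem 2.3) restate the theorem as "parental preservation", and we use their formulation in Lemma 1. They also give an alternative proof in their Appendix B.4. We have not been able to consult that appendix, so our step-by-step comparison is with the original proof.

ICA identifiability is itself a substantial result, resting on characterization theorems of Darmois–Skitovich type (Comon 1994; Forré 2026). Shorter proofs are known under regularity conditions (Hyvärinen et al. 2023). They still leave a permutation, which must then be removed using acyclicity, as in Shimizu et al. (2006).

Higher moments are also an established tool. Wang and Drton (2020) use them to build a causal order step by step, and Améndola et al. (2021) study the algebraic relations among second and third moments. Jiang (2025) and the preprint arXiv:2612.24921 identify the mixing structure from third moments by eigenvector and tensor decompositions. Our identity starts from the same multilinear expansion as these works. What we have not seen before is the particular contraction that, by (2), leaves a single term, so that no decomposition, matching or induction is required.

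Our sufficiency argument starts from the familiar parametrization of a Gaussian DAG model by successive regressions (see Geiger and Heckerman 1994). We apply it once, to a Gaussian copy of the whole model, and transfer the resulting rotation to the actual disturbances.

## 4 DISTRIBUTION-EQUIVALENCE

The following notions are those of Hoyer et al. (2008).

**Definition 1** *An **ngDAG** is a pair $D=(G,N)$, where $G$ is a DAG and $N$ is a set of marked nodes. A model instantiates $D$ if its graph is $G$ and $e_i$ is non-Gaussian exactly for $i\in N$.*

**Definition 2** *Two **ngDAGs** are distribution-equivalent if their instantiations generate the same set of distributions of $\mathbf x$.*

**Definition 3** *The **ngDAG** pattern of $(G,N)$ is the mixed graph, with the nodes of $N$ marked, built in three steps:*

1. *Take the d-separation-equivalence pattern of $G$.*
2. *Give each edge that touches $N$ its direction in $G$.*
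3. *Apply the orientation rules of Meek (1995) until none applies.*

Hoyer et al. indicate marks by drawing nodes as squares. The marks must count as part of the pattern, since otherwise a single Gaussian variable and a single non-Gaussian variable would have the same pattern. About Step 3 we need only that it depends on nothing but the output of Step 2, and that it is sound: it adds only arrows of $G$.

Unwinding the definition gives a more convenient condition. Throughout, primes refer to the second ngDAG or model.

**Lemma 1** *The **ngDAGs** $(G,N)$ and $(G',N')$ have the same pattern if and only if*

*(i) $G$ and $G'$ are d-separation-equivalent,*

*(ii) $N=N'$, and*

*(iii) $\mathrm{pa}(i)=\mathrm{pa}'(i)$ for every $i\in N$.*

The result to be proved is the following.

**Theorem 1 (Hoyer et al. 2008)** *Having the same **ngDAG** pattern is necessary and sufficient for two **ngDAGs** to be distribution-equivalent.*

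In example (3) the pattern is $x_1 - x_2\to x_3$, with $x_3$ marked. Reversing the first edge leaves $e_3$ alone and replaces $(e_1,e_2)$ by the standardized disturbances $(e_1-3e_2,\;3e_1+e_2)/\sqrt{10}$. This is a rotation of a standard Gaussian pair, so its distribution is unchanged. The Appendix shows that one rotation suffices for any two ngDAGs with the same pattern.

## 5 A MOMENT IDENTITY

Suppose that $\mathbf x$ has finite third moments, and subtract its mean. Let $\boldsymbol\Sigma$ be its covariance matrix, and define
$$\mathbf y=\boldsymbol\Sigma^{-1}\mathbf x,\qquad T_{ij}=E\{x_i\,y_i\,y_j\}.$$
The matrix $\mathbf T$ depends only on the observed distribution.

**Lemma 2** *In every model generating this distribution, faithful or not,*
$$T_{ij}=\frac{\kappa_i}{\sigma_i^4}\,W_{ij}, \qquad (4)$$
*where $\sigma_i^2$ is the variance and $\kappa_i$ the third central moment of $e_i$. In particular, if $T_{ii}\ne0$, then $e_i$ is non-Gaussian and $b_{ij}=-T_{ij}/T_{ii}$ for all $j\neq i$.*

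In example (3) we have $\mathbf y=(e_1-3e_2,\;e_2+2e_3,\;e_3)$. The first two rows of $\mathbf T$ vanish. The third is $\kappa_3\,(0,2,1)$, which returns $b_{31}=0$ and $b_{32}=-2$ whenever $\kappa_3\neq0$.

A non-Gaussian disturbance may of course be symmetric, or have no moments at all. This does not restrict our proof of Theorem 1. Equivalent ngDAGs share *all* their distributions, so for necessity we are free to examine one with skewed disturbances. The sufficiency argument uses no moments of the non-Gaussian disturbances.

The ICA argument of Hoyer et al. also says what can be learned from one given distribution. Theorem 1 does not require this, but (2) yields it too, and we include it to show that nothing is lost.

**Proposition 1** *Two models with the same distribution, faithful or not, have non-Gaussian disturbances at the same nodes, and have the same coefficients $b_{ij}$ at each such node $i$. No moments need exist.*

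Its proof replaces moments by the Hessian of the log characteristic function, a device taken from the ICA literature (Yeredor 2000; Theis 2004). By Proposition 1 and Lemma 1, faithful models with different patterns never have the same distribution.

## 6 FUTURE WORK

Inserting sample moments into (4) gives a consistent closed-form estimate of the equation of every variable with a skewed disturbance, provided $\mathbf x$ has finite third moments. It involves no search over graphs or orders. We have not studied its finite-sample accuracy, which is likely to suffer when the skewness is weak.

A second question concerns feedback. Equation (2) generally fails in cyclic graphs, and it would be interesting to know what $\mathbf T$ still reveals there.

## 7 SUMMARY

We have reproved the characterization of distribution-equivalence for linear acyclic models with arbitrary disturbances. Beyond basic facts about d-separation, one direction takes a third-moment identity and the other takes an orthogonal matrix. Neither ICA identifiability nor chain graphs are used.

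## APPENDIX

**Proof of Lemma 1:** Assume (i)–(iii). Step 1 of Definition 3 gives the same graph in both cases. So does Step 2, because an edge at $i\in N$ points into $i$ exactly when its other end is a parent of $i$. Hence so does Step 3.

Conversely, the pattern of $(G,N)$ has the skeleton of $G$, and all its arrows are arrows of $G$. Every edge of an unshielded collider and every edge touching $N$ is directed in it. The pattern therefore determines the skeleton, the unshielded colliders, the set $N$, and the parents of each node of $N$. With (F3), this gives (i)–(iii). ∎

**Proof of Lemma 2:** The centered disturbances are $\mathbf e=\mathbf W\mathbf x$, so they have finite third moments. Their variances are positive because they have densities. From $\boldsymbol\Sigma^{-1}=\mathbf W^T\mathrm{diag}(\sigma_k^{-2})\mathbf W$ we get
$$x_i=\sum_k A_{ik}\,e_k,\qquad y_j=\sum_k W_{kj}\,\frac{e_k}{\sigma_k^2}.$$
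By independence, $E\{e_ke_le_m\}=0$ unless $k=l=m$. Hence, by (2),
$$T_{ij}=\sum_k A_{ik}W_{ki}\,W_{kj}\,\frac{\kappa_k}{\sigma_k^4}=\frac{\kappa_i}{\sigma_i^4}\,W_{ij}.$$
The last claim follows because $W_{ii}=1$ and a Gaussian variable has third central moment zero. ∎

**Proof of Theorem 1:** Let $D=(G,N)$ and $D'=(G',N')$. By Lemma 1, it is enough to show that they are distribution-equivalent exactly when (i)–(iii) hold.

*Necessity.* We first choose an instantiation $M$ of $D$. Take a faithful Gaussian model on $G$, by (F2), and add an independent Bernoulli($\varepsilon$) variable to $e_i$ for each $i\in N$. For $0<\varepsilon<1/2$ these disturbances have $\kappa_i=\varepsilon(1-\varepsilon)(1-2\varepsilon)\neq0$.

For small $\varepsilon$ the model is still faithful. Indeed, its marginal densities are finite Gaussian mixtures, continuous in $\mathbf x$ and $\varepsilon$. So each of the finitely many statements $X\perp Y\mid Z$ amounts to a pointwise identity $p_{XYZ}\,p_Z=p_{XZ}\,p_{YZ}$. If this fails at some point for $\varepsilon=0$, it fails there for all small $\varepsilon$.

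By equivalence, some instantiation $M'$ of $D'$ has the same distribution as $M$. By (F1) and the faithfulness of $M$, every d-separation of $G'$ holds in $G$. Now let $i\in N$. Lemma 2 applied to $M$ gives $T_{ii}\ne0$. Applied to both models, it then gives $i\in N'$ and
$$b'_{ij}=-T_{ij}/T_{ii}=b_{ij}\qquad(j\ne i),$$
so $\mathrm{pa}(i)\subseteq\mathrm{pa}'(i)$. Exchanging $D$ and $D'$ gives the reverse inclusions, and so (i)–(iii) hold.

*Sufficiency.* Assume (i)–(iii), and take any instantiation of $D$. Translating $\mathbf x$ changes only the constants in (1), so we may write
$$\mathbf x=\mathbf A\mathbf S\mathbf u.$$
Here $\mathbf S$ is positive diagonal and the $u_i$ are independent, with $u_i$ standard Gaussian for $i\notin N$, and $u_i=e_i$, $S_{ii}=1$ for $i\in N$.

Form the Gaussian copy $\mathbf z=\mathbf A\mathbf S\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$. Regress each $z_i$ on its parents in $G'$. Let $\mathbf B'$ hold the coefficients, and let the diagonal matrix $\mathbf S'$ hold the residual standard deviations, which are positive because $\mathbf A\mathbf S$ is invertible. The vector of standardized residuals is $\mathbf Q\mathbf g$, where
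$$\mathbf Q=\mathbf S'^{-1}(\mathbf I-\mathbf B')\mathbf A\mathbf S .$$
This matrix has two properties.

- *It is orthogonal.* Fix a causal order of $G'$. By (F1) and (i), each $z_i$ is independent of its other predecessors given its parents in $G'$. As $\mathbf z$ is Gaussian, the residual of $z_i$ is uncorrelated with all its predecessors, and hence with all earlier residuals. Thus $\mathbf Q\mathbf Q^T=\mathbf I$.
- *For $i\in N$, its $i$th row is the $i$th unit vector.* By (iii), $z_i$ was regressed on its parents in $G$, and the residual of that regression is $g_i$.

The remaining rows are orthogonal to these unit vectors. So $\mathbf Q$ fixes the coordinates in $N$ and acts orthogonally on the others, where $\mathbf u$ is standard Gaussian and independent of the coordinates in $N$. Hence $\mathbf Q\mathbf u$ has the same distribution as $\mathbf u$. By the definition of $\mathbf Q$,
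$$\mathbf x=\mathbf B'\mathbf x+\mathbf S'\mathbf Q\mathbf u .$$
This is a system (1) on $G'$ whose disturbances are independent, have densities, and are non-Gaussian exactly on $N=N'$.

Finally, the distribution is faithful to $G'$ by (i). No edge $j\to i$ of $G'$ has $b'_{ij}=0$, since the adjacent variables $x_i$ and $x_j$ would then be independent given the other parents of $i$. So we have an instantiation of $D'$ with the given distribution. The same argument applies with $D$ and $D'$ exchanged. ∎

**Proof of Proposition 1** (not used above)**:** Absorb the constants into the disturbances. Let $\psi_k$ and $\Psi$ be the continuous logarithms, vanishing at the origin, of the characteristic functions of $e_k$ and $\mathbf x$. Let $\mathbf a_k$ be the $k$th column of $\mathbf A$. On a ball about the origin, chosen small enough for both models, $\Psi(\mathbf t)=\sum_k\psi_k(\mathbf a_k^T\mathbf t)$. Differentiating in the sense of generalized functions gives
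$$\mathbf H:=\nabla^2\Psi=\mathbf A\,\mathrm{diag}(h_k)\,\mathbf A^T,\qquad h_k(\mathbf t)=\psi_k''(\mathbf a_k^T\mathbf t).$$

If $h_k$ is constant, then $\psi_k$ is a polynomial of degree at most two near $0$. In that case $e_k$ has all the moments of a Gaussian of variance $-h_k$, and these determine its law. Since $e_k$ has a density, it follows that $h_k$ is not identically zero, and that it is constant exactly when $e_k$ is Gaussian.

A real vector space is not a finite union of proper subspaces. So there is a test function $\rho$ with $d_k:=\langle h_k,\rho\rangle\neq0$ for all $k$, in both models. The matrix $\mathbf K=\langle\mathbf H,\rho\rangle=\mathbf A\,\mathrm{diag}(d_k)\,\mathbf A^T$ is then invertible, and $\mathbf H$ and $\mathbf K$ are common to the two models. By (2),
$$(\mathbf H\mathbf K^{-1})_{ii}=\sum_kA_{ik}\,\frac{h_k}{d_k}\,W_{ki}=\frac{h_i}{d_i}.$$
The left side is non-constant exactly when $e_i$ is non-Gaussian, so the models agree on which nodes these are.

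At such a node, the gradient of the left side is $\mathbf a_i$ times a non-zero scalar generalized function. It determines $\mathbf a_i$, since $A_{ii}=1$. Then $\mathbf K^{-1}\mathbf a_i$ has entries $W_{ij}/d_i$, and it determines the $i$th row of $\mathbf W$, since $W_{ii}=1$. ∎
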